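# Littlestone dimension of Graph Neural Networks with Pfaffian activation functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known upper bounds on the VC dimension of a Graph Neural Network (GNN) are logarithmic in the size of the input graphs for piecewise polynomial activations, and quadratic for Pfaffian activations such as tanh. We ask whether this quadratic growth corresponds to a real cost of learning. We show that it does, both in online learning and under pure differential privacy. Consider graphs with at most $N$ nodes, at most $C$ Weisfeiler–Lehman colors and attributes in a finite alphabet, and fix an architecture with at least two layers. Its Littlestone dimension, its private sample complexity and the logarithm of its number of classifiers are all $\Theta(C^2\log(1+N/C))$ for every non-polynomial Pfaffian activation, and $\Theta(\log N)$ for piecewise polynomial ones. With no restriction on the colors, this is $\Theta(N^2)$ for tanh against $\Theta(\log N)$ for ReLU. For the usual smooth activations and $1\ll C\ll N$, we also find the leading constant. A network with $\bar p$ parameters has Littlestone dimension $\frac12\bar p\,C^2\log_2(N/C)$, up to a factor that approaches one for wide networks.

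## 1 Introduction

A GNN applies one set of weights to graphs of every size. The difficulty of learning with it therefore depends on the graphs as well as on the number of parameters. This dependence is usually measured by the VC dimension. For piecewise polynomial activations, Morris et al. [1] bounded it logarithmically in the number of colors produced by the Weisfeiler–Lehman (1–WL) test. For Pfaffian activations, which include $\mathsf{tanh}$, $\mathsf{logsig}$ and $\mathsf{atan}$, D'Inverno, Bianchini and Scarselli [2] obtained bounds that are quadratic in the number of nodes and in the number of colors. They suggest that the difference probably comes from the limits of the available mathematical tools.

*Does a Pfaffian GNN ever pay the quadratic price?* We study this question for graphs with attributes in a finite alphabet, as in molecular benchmarks. On such graphs of bounded size, an architecture defines finitely many classifiers. One can then ask how many there are, how many mistakes an online learner must make, and how many examples a private learner needs. To our knowledge, these quantities have not been determined for GNNs. Combining [2] with Sauer's lemma gives only $O(N^4)$ for the logarithm of the first and for the other two. Our contributions are the following.

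- We determine the order of growth of all three quantities, jointly in the numbers of nodes and colors, for every piecewise Pfaffian activation and every architecture with at least two layers. There are exactly two behaviors, and they differ exponentially.
- For the usual smooth activations, we show that all but $O(dL)$ of the roughly $2d^2(L-1)$ parameters of a network of width $d$ and depth $L$ act as independent thresholds on 1–WL classes of graphs.
- We deduce the leading constant for wide networks. Asymptotically, each parameter holds as many bits as are needed to name the 1–WL class of an input graph.

Section 2 reviews earlier work and Section 3 fixes the notation. The results are stated in Section 4, and their limits are discussed in Section 5. The proofs are in Appendix A.

## 2 Related Work

**VC dimension of GNNs —** Karpinski and Macintyre [3] used Khovanskii's theory [4] to bound the VC dimension of sigmoidal networks. Their method was applied to the original GNN model in [5] and to message passing GNNs in [2], which is the work closest to ours. Lower bounds for particular activations appear in [1, 6], and are logarithmic in the graph size. Our upper bound for Pfaffian activations combines the method of [2, 3] with a count of the possible inputs.

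**Activation functions and the 1–WL test —** Amir et al. [7] proved that a GNN of width one with an analytic non-polynomial activation can match the 1–WL test. Bravo, Kozachinskiy and Rojas [8] gave a short proof, which we adapt in Lemma 11. This yields one threshold on graphs. It is enough for the order of growth, but gives no dependence on the number of parameters. Khalife and Basu [9] showed that piecewise polynomial GNNs of fixed size cannot match the test, and our bound for these networks uses a count in the same spirit. Treating the branching numbers of a tree as variables of a Pfaffian function is an idea used in [10].

**Mistake bounds, privacy and capacity —** The optimal number of mistakes in online learning is the Littlestone dimension [11]. Up to constants, the sample complexity of pure private learning lies between this dimension [12] and the logarithm of the number of classifiers [13]. That logarithm is called the capacity in [14]. For a threshold gate on $\{0,1\}^n$, Zuev [15] showed that it is asymptotically $n^2$, the number of parameters times the logarithm of the number of inputs. Theorem 4 is a statement of the same form for GNNs. Its proof borrows three devices: placing the hyperplane of a neuron through chosen points [16], simulating linear and threshold gates by sigmoids [17], and memorizing data through the rank of a Jacobian [18].

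## 3 Notation and basic concepts

Logarithms are in base 2.

**Graphs —** Graphs are finite, nonempty, simple and undirected. We write $|G|$ for the number of nodes and $\mathsf{ne}(v)$ for the neighborhood of $v$. Node attributes belong to a fixed finite set $\Sigma\subset\mathbb R^q$ containing a nonzero vector. We fix one such vector, and call a graph *unattributed* if all its nodes carry it.

**The 1–WL test —** The color of a node at round 0 is its attribute. Its color at round $t$ consists of its own color and the multiset of its neighbors' colors at round $t-1$. Two graphs are *distinguished in $L$ rounds* if their multisets of round-$L$ colors differ.

A partition $V_1,\dots,V_c$ of the nodes is *equitable* if attributes are constant on each class and every node of $V_i$ has the same number $m_{ij}$ of neighbors in $V_j$. The color classes stabilize at the coarsest equitable partition. Its size is the *number of colors* of the graph.

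For $1\le C\le N$, let $\mathcal G_{N,C}$ be the set of graphs with at most $N$ nodes and at most $C$ colors. Thus $\mathcal G_{N,N}$ contains all graphs with at most $N$ nodes. We put
$$\Lambda=\Lambda(N,C)=\tfrac12\,C^2\log\left(1+\tfrac NC\right),\qquad\text{so that}\qquad \Lambda(N,N)=\tfrac12N^2 .$$

**Graph Neural Networks —** We use the model with sum aggregation studied in [2], with width $d$ and $L$ layers. The feature $\mathbf h_v^{(0)}$ is the attribute of $v$, and
$$\mathbf h_v^{(t)}=\sigma\Big(\mathbf W^{(t)}_{\rm comb}\mathbf h_v^{(t-1)}+\mathbf W^{(t)}_{\rm agg}\sum_{u\in\mathsf{ne}(v)}\mathbf h_u^{(t-1)}+\mathbf b^{(t)}\Big)\in\mathbb R^d,\qquad 1\le t\le L .$$
The argument of $\sigma$ is the *pre-activation*. The *score* of $G$ is $\sum_v\mathbf w\mathbf h_v^{(L)}+b$, and $G$ receives label 1 if its score is positive and label 0 otherwise. The parameter vector $\Theta$ ranges over $\mathbb R^{\bar p}$, where
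$$\bar p=(2d^2+d)(L-1)+2dq+2d+1 .$$
We write $\mathcal H_{N,C}$ for the resulting set of classifiers on $\mathcal G_{N,C}$.

**Littlestone dimension, capacity and privacy —** Consider a complete binary tree with a graph at each internal node, and with branches marked 0 and 1. It is *shattered* by $\mathcal H$ if, for every path from the root to a leaf, some classifier gives each graph on the path the label of the branch taken. The largest depth of a shattered tree is $\mathsf{Ldim}(\mathcal H)$. The *capacity* is $\mathsf{Cap}(\mathcal H)=\log|\mathcal H|$. One has [11]
$$\mathsf{VCdim}(\mathcal H)\le\mathsf{Ldim}(\mathcal H)\le\mathsf{Cap}(\mathcal H).$$

A learner is *private* if replacing one labeled graph in its sample changes the probability of any set of outputs by a factor of at most $e$. Let $\mathsf{SCDP}(\mathcal H)$ be the least sample size with which a private learner, proper or not, PAC learns $\mathcal H$ with error $1/4$ and failure probability $1/4$. With absolute constants [12, 13],
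$$\mathsf{SCDP}(\mathcal H)=\Omega(\mathsf{Ldim}(\mathcal H)),\qquad \mathsf{SCDP}(\mathcal H)=O(\mathsf{Cap}(\mathcal H)).\tag{1}$$

**Pfaffian functions —** Analytic functions $f_1,\dots,f_\ell$ on $\mathbb R^n$ form a *Pfaffian chain* of degree $\alpha$ if every first partial derivative of $f_j$ is a polynomial of degree at most $\alpha$ in $\mathbf x,f_1,\dots,f_j$. A polynomial of degree at most $\beta$ in $\mathbf x,f_1,\dots,f_\ell$ is a *Pfaffian function* of format $(\alpha,\beta,\ell)$. All chains in this paper are defined on the whole space.

An activation is *piecewise Pfaffian* if $\mathbb R$ splits into finitely many nondegenerate intervals, on each of which it agrees with a Pfaffian function, called a *piece*. ReLU and ELU are examples.

An activation is *saturating* if it is Pfaffian, its limits at $-\infty$ and $+\infty$ differ, and at least one of them is finite. Such a function is never a polynomial. Examples are $\mathsf{tanh}$, $\mathsf{logsig}$, $\mathsf{atan}$, softplus, SiLU, GELU and the semialgebraic sigmoid $x/\sqrt{1+x^2}$.

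## 4 Theoretical results

In bounds involving $N$ and $C$, the implied constants may depend on $\sigma,\Sigma,d,L$.

### 4.1 Bounds based on the number of nodes and colors

**Theorem 1.** Let $d\ge1$ and $L\ge2$, and let $\sigma$ be piecewise Pfaffian and not identically zero. The following hold uniformly for $1\le C\le N$.

1. If some piece of $\sigma$ is not a polynomial, then $\mathsf{Ldim}(\mathcal H_{N,C})$ and $\mathsf{Cap}(\mathcal H_{N,C})$ are both $\Theta\big(C^2\log(1+N/C)\big)$.
2. If every piece is a polynomial, then both are $\Theta(\log(N+1))$.

Eq. (1) turns this into a statement about sample complexity.

**Corollary 2.** The same estimates hold for $\mathsf{SCDP}(\mathcal H_{N,C})$. In particular, privately learning a fixed architecture on graphs with at most $N$ nodes takes $\Theta(N^2)$ examples with $\mathsf{tanh}$, $\mathsf{logsig}$, $\mathsf{atan}$ or ELU, and $\Theta(\log N)$ examples with ReLU.

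Table 1 compares these results with the bounds on the VC dimension.

| Activation | Domain | VC dimension | $\mathsf{Ldim}$, $\mathsf{Cap}$, $\mathsf{SCDP}$ (this work) |
|---|---|---|---|
| Piecewise polynomial | $\mathcal G_{N,C}$ | $O(\log(C+1))$ [1] | $\Theta(\log(N+1))$ |
| $\mathsf{tanh}$, $\mathsf{logsig}$, $\mathsf{atan}$ | $\mathcal G_{N,N}$ | $O(N^2)$ [2] | $\Theta(N^2)$ |
| $\mathsf{tanh}$, $\mathsf{logsig}$, $\mathsf{atan}$ | $\mathcal G_{N,C}$ | $O(C^2)$ [2] | $\Theta(C^2\log(1+N/C))$ |

*Table 1. Growth rates for a fixed architecture with at least two layers and a finite attribute alphabet.*

### 4.2 Bounds based on the network hyperparameters

The lower bound in Theorem 1 uses one neuron per layer. Our main result shows that almost every parameter can be made to contribute as much as that entire construction. For $d\ge4$, put
$$D=2(d-3)^2(L-1).$$
Then $\bar p-D=(13d-18)(L-1)+2d(q+1)+1$. Hence, for fixed $q$, the ratio $D/\bar p$ tends to 1 as $d\to\infty$, uniformly in $L\geq 2$.

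**Theorem 3.** Let $\sigma$ be saturating, $d\ge4$ and $L\ge2$. There is an integer $n_0=n_0(\sigma,d,L)\geq L+3$ with the following property. Suppose that $M$ unattributed graphs, each with exactly $n$ nodes and at most $c$ colors, are pairwise distinguished in $L$ rounds. Then
$$\mathsf{Ldim}(\mathcal H_{N,C})\ge D\,\lfloor\log(M+1)\rfloor\qquad\text{whenever } N\ge n+n_0\text{ and } C\ge c+L+3 .$$

**Theorem 4.** Fix a saturating $\sigma$, $d\ge4$ and $L\ge2$.

1. If $C\to\infty$ and $N/C\to\infty$, then
$$(D-o(1))\,\Lambda\ \le\ \mathsf{Ldim}(\mathcal H_{N,C})\ \le\ \mathsf{Cap}(\mathcal H_{N,C})\ \le\ (\bar p+o(1))\,\Lambda .\tag{2}$$
2. If $L\ge3$ and $C=N\to\infty$, the lower bound in Eq. (2) holds, with $\Lambda=N^2/2$. If $\sigma$ is also semialgebraic, the upper bound holds too.

The proof of Theorem 3 splits the network into two parts. One channel assigns distinct real codes to the $M$ given graphs. The rest is a memory that stores $D$ thresholds. The input is one of the $M$ graphs together with a small extra component, which selects the threshold to be compared with the code.

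There are three difficulties. The memory must use almost all the weights of the network, although its inputs are unattributed graphs. It must ignore the large component. Finally, a rank argument controls the stored values only near some unknown vector. Subtracting a second copy of the memory would remove this offset, but would waste at least half of the weights. We remove it by padding the input graphs.

## 5 Discussion

The gap between $\log N$ and $N^2$ in the bounds of [1] and [2] is exactly the gap between the two families of activations in online and private learning. The quadratic dependence on the colors is also real in these settings. Theorem 4 has a further consequence for storage. Any encoding that reproduces all the classifiers of a wide $\mathsf{tanh}$ network with at least three layers on $N$-node graphs needs close to $N^2/2$ bits per parameter.

Our results have several limits.

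- They do not show that the VC dimension itself is quadratic in $N$.
- The lower bounds use real weights and no margin. The privacy bound concerns pure, not approximate, differential privacy.
- At a fixed width, the leading constant is only located between $D$ and $\bar p$, and we give no estimate of $n_0$.
- For $\mathsf{tanh}$ with $C$ proportional to $N$, we determine the order of growth but not the constant. In that range the factor $2^{\ell(\ell-1)/2}$ in Theorem 5 contributes a term of the same order as $\Lambda$.

Networks with one layer, and sparse graph families, are natural next cases.

## A Proof of the main results

### A.1 Notation and results from the literature

Pfaffian functions are closed under sums, products, derivatives and composition [19]. We also use the following four results.

**Theorem 5** ([4, 19]). The common zero set of Pfaffian functions on $\mathbb R^p$ with a common chain and format $(\alpha,\beta,\ell)$, where $\alpha,\beta\geq1$, has at most
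$$2^{\ell(\ell-1)/2+1}\,\beta\,(\alpha+2\beta-1)^{p-1}\big((2p-1)(\alpha+\beta)-2p+2\big)^{\ell}$$
connected components. In particular, a Pfaffian function of one variable either vanishes identically or has finitely many zeros.

**Theorem 6** ([20]). A subset of $\mathbb R^p$ defined by a Boolean combination of sign conditions on $s$ polynomials of degree at most $\delta$, where $\delta\geq1$, has at most $5^s\delta(2\delta-1)^{p-1}$ connected components.

**Theorem 7** ([3], [21, Chapter 7]). Let $f_1,\dots,f_m$ be smooth functions on $\mathbb R^p$. Suppose that every set $\{f_i=\epsilon_i\text{ for all }i\in S\}$, with $|S|\le p$ and $\epsilon_i\in\mathbb R$, has at most $B$ connected components. Then the vector $(\mathbb 1[f_i>0])_{i\le m}$ takes at most $B\sum_{j\le p}\binom mj\le B(m+1)^p$ values.

**Theorem 8** ([22]). In all but a fraction $o(1)$ of the unattributed graphs on $\{1,\dots,n\}$, the nodes have pairwise distinct colors at round 2.

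All our lower bounds use unattributed graphs. On these, the pre-activation of a neuron in the first layer can be any affine function of the degree.

### A.2 Proof of Theorem 1

The first lemma contains all the upper bounds.

**Lemma 9.** For every piecewise Pfaffian $\sigma$,
$$\mathsf{Cap}(\mathcal H_{N,C})\le\bar p\,\Lambda+O(\Lambda/C)+O(C^2).$$
If $\sigma$ is Pfaffian and semialgebraic, the last term can be omitted. If every piece is a polynomial, then $\mathsf{Cap}(\mathcal H_{N,C})=O(\log(N+1))$.

*Proof. Counting the inputs.* Pad the stable partition of a graph with empty classes, so that it has $C$ classes. Its *quotient* consists of the class sizes $n_i$, the class attributes and the numbers $m_{ij}$. Empty classes get an arbitrary attribute, and $m_{ij}=0$ if either class is empty. Features are constant on classes, so the score depends only on the quotient and on $\Theta$.

There are at most $\binom{N+C}{C}\le(e(1+N/C))^C$ choices of sizes and $|\Sigma|^C$ choices of attributes. We have $n_im_{ij}=n_jm_{ji}$ and $m_{ij}\le n_j$. Given the sizes, the pair $(m_{ij},m_{ji})$ therefore has at most $1+\min(n_i,n_j)$ values. By the inequality of arithmetic and geometric means, the number of matrices $(m_{ij})$ is at most
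$$\prod_{i\le j}\sqrt{(1+n_i)(1+n_j)}=\prod_i(1+n_i)^{(C+1)/2}\le(1+N/C)^{C(C+1)/2}.$$
Since $\Lambda/C\ge C/2$, the number $Q$ of quotients satisfies $\log Q\le\Lambda+O(\Lambda/C)$.

*Counting the classifiers.* The computation on a quotient uses $LCd$ units. Assign a piece of $\sigma$ to each unit, and use that piece in place of $\sigma$. For every quotient and every assignment, list the following functions of $\Theta$: the score, and $\pm(z-\xi)$ for every pre-activation $z$ and every breakpoint $\xi$ of $\sigma$. The list has $m\le Q\,2^{O(C)}$ members.

Knowing which members are positive at $\Theta$ determines the classifier. Indeed, for each quotient it determines the true pieces in the first layer, then those in the second layer, and so on, and finally the label.

Fix a quotient and an assignment. Order the units by layer, and substitute the pre-activation of each unit into the chain of its piece. By the chain rule and induction on the layers, this gives a Pfaffian chain in $\Theta$ of length $O(C)$. The pre-activations, their first derivatives and the score are polynomials of degree $O(1)$ in $\Theta$ and this chain, because sums over classes do not raise degrees.

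By concatenation, any $\bar p$ members of the list have a common chain and format $(O(1),O(1),O(C))$. Theorem 5 allows us to apply Theorem 7 with $\log B=O(C^2)$. We obtain
$$\mathsf{Cap}(\mathcal H_{N,C})\le\bar p\log(m+1)+\log B,\tag{3}$$
which proves the first claim.

*Semialgebraic activations.* Here there is a single piece, and the list consists of scores. Given at most $\bar p$ of them, introduce a variable $h$ for the output of each of their units. Each pre-activation $z$ and each score becomes a polynomial of degree at most 2 in $\Theta$ and these variables. Require each pair $(z,h)$ to lie on the graph of $\sigma$. A common level set of the scores is then the projection of a set defined by $O(C)$ polynomials of degree $O(1)$ in $O(C)$ variables. Theorem 6 gives $\log B=O(C)$, which is $O(\Lambda/C)$.

*Polynomial pieces.* Treat the coefficients of the pieces and the entries of the vectors in $\Sigma$ as $O(1)$ further indeterminates $Y$. By induction on the layers, each pre-activation and each score is a polynomial in $(\Theta,Y)$ of degree $O(1)$, whose coefficients are nonnegative integers with sum at most $(N+1)^{O(1)}$. There are only $(N+1)^{O(1)}$ such polynomials. After removing repetitions from the list, Eq. (3) applies with $m=(N+1)^{O(1)}$ and $B=O(1)$. ∎

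The lower bounds come from families of thresholds.

**Lemma 10.** Let $X_{ij}$, for $1\le i\le r$ and $1\le j\le M$, be graphs in the domain of $\mathcal H$. Suppose that for every $(j_1,\dots,j_r)\in\{0,\dots,M\}^r$ some classifier gives $X_{ij}$ label 1 exactly when $j>j_i$. Then $\mathsf{Ldim}(\mathcal H)\ge r\lfloor\log(M+1)\rfloor$.

*Proof.* Restrict each $j_i$ to its first $2^{\lfloor\log(M+1)\rfloor}$ values. The tree that finds $j_1,\dots,j_r$ in turn by binary search is shattered. ∎

The next lemma is the result of [7, 8], in a form that needs analyticity only on an interval.

**Lemma 11.** Suppose that $\sigma$ is analytic and not a polynomial on an open interval $I$. Given finitely many unattributed graphs that are pairwise distinguished in $L$ rounds, there is a network of width one for which $\psi(G)=\sum_vh_v^{(L)}$ takes distinct values on them.

*Proof.* We choose the layers in turn so that the values of $h^{(t)}$ on the distinct round-$t$ colors of the family are linearly independent over $\mathbb Q$. The case $t=L$ gives the lemma.

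For $t=1$, put $z_v=\deg v$. For $t>1$, put $z_v=Kh_v^{(t-1)}+\sum_{u\in\mathsf{ne}(v)}h_u^{(t-1)}$, where the integer $K$ exceeds all degrees. By the induction hypothesis, $z_v$ takes distinct values $z_1,\dots,z_r$ on the distinct round-$t$ colors.

For a nonzero $\mathbf c\in\mathbb Q^r$, consider $\sum_ic_i\sigma(az_i+b)$ on the convex open set of pairs $(a,b)$ for which every $az_i+b$ lies in $I$. Its $j$-th derivative in $a$ at $a=0$ is $\sigma^{(j)}(b)\sum_ic_iz_i^j$. No derivative of $\sigma$ vanishes identically on $I$, and some sum $\sum_ic_iz_i^j$ is nonzero by the Vandermonde determinant. This analytic function is therefore not identically zero. Almost every $(a,b)$ avoids the zeros of all these countably many functions. Take $h_v^{(t)}=\sigma(az_v+b)$ for such a pair. ∎

**Lemma 12.** For every $c\ge1$ and every even $s\ge2$, there are at least $s^{\binom c2}/(cs)^c$ unattributed graphs, each with $cs$ nodes and at most $c$ colors, that are pairwise distinguished in two rounds.

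*Proof.* There are $s^{\binom c2}$ symmetric $c\times c$ matrices $(x_{ij})$ with zero diagonal and entries in $\{0,\dots,s-1\}$. At least a fraction $(cs)^{-c}$ of them share the same row sums $r_1,\dots,r_c$. After a common permutation of the indices, we may assume $r_1\le\dots\le r_c$.

For each of these matrices put $m_{ij}=x_{ij}+\mathbb 1[i+j>c]$. Take classes $V_1,\dots,V_c$ of $s$ nodes each. For $i<j$, join $V_i$ and $V_j$ by an $m_{ij}$-regular bipartite graph. Put a perfect matching inside $V_i$ if $m_{ii}=1$.

The partition is equitable, and the nodes of $V_i$ have degree $r_i+i$. These degrees increase strictly with $i$ and are the same for every matrix in the family. Thus the round-1 color of a node identifies its class, and the round-2 colors determine $(m_{ij})$. ∎

*Proof of Theorem 1.* The upper bounds follow from Lemma 9, since $C^2\le2\Lambda$.

A neuron with a nonzero constant output gives the score $|G|-j-\frac12$ for any $j$. Applying Lemma 10 to the edgeless graphs with $1,\dots,N$ nodes yields $\mathsf{Ldim}(\mathcal H_{N,C})\ge\lfloor\log(N+1)\rfloor$. This proves part 2, and also part 1 when $C<64$.

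For part 1 with $C\ge64$, apply Lemma 12 with $c=\lfloor C/2\rfloor\ge32$ and $s=2\lfloor N/C\rfloor$. Then $cs\le N$ and $s^2\ge1+N/C$. We obtain $M$ graphs in $\mathcal G_{N,C}$, where
$$\log M\ge\Big(\binom c2-c-c\log c\Big)\log s\ge\frac{c^2}4\log s=\Omega(\Lambda).$$
Order them by the code $\psi$ of Lemma 11. The scores $\psi-\tau$, for $\tau\in\mathbb R$, satisfy the hypothesis of Lemma 10 with $r=1$. ∎

### A.3 Proof of Theorem 3

Put $k=d-3$, so that $D=2k^2(L-1)$. Replacing $\sigma(x)$ by $\sigma(-x)$ does not change the set of scores, so we may assume that $\sigma_-=\lim_{x\to-\infty}\sigma(x)$ is finite.

By Theorem 5, $\sigma''$ has finitely many zeros. Hence $\sigma'$ is monotone near $-\infty$, and its limit there must be 0. Since $\sigma$ is analytic and not a polynomial, we can also fix $b_0$ such that $\sigma^{(j)}(b_0)\ne0$ for $1\le j\le k$.

The first lemma shows that a neuron with $r$ independent inputs adds $r$ dimensions to any given space of functions.

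**Lemma 13.** Let $E$ and $\mathcal A$ be finite-dimensional spaces of analytic functions on $\mathbb R^L$. Suppose that $\mathcal A$ contains the constants and has dimension $r+1$. Then some $z\in\mathcal A$ satisfies
$$\dim\big(E+\sigma'(z)\,\mathcal A\big)\ge\dim E+r .$$

*Proof.* Choose points $x_1,\dots,x_r$ such that evaluation at them maps $\mathcal A$ onto $\mathbb R^r$. The kernel of this map is spanned by a function $u\ne0$. After a change of sign, the open set $\Omega=\{u<0\}$ is nonempty. Let $\mathcal A_0$ be a complement of $\mathbb Ru$ in $\mathcal A$. It suffices to show that, for large $\lambda$, no nonzero $A\in\mathcal A_0$ satisfies $\sigma'(b_0+\lambda u)A\in E$.

Suppose otherwise. Then there are $\lambda_n\to\infty$ and unit vectors $A_n\to A$ in $\mathcal A_0$ such that $f_n=\sigma'(b_0+\lambda_nu)A_n\in E$. On $\Omega$ we have $f_n\to0$ pointwise. By analyticity, no nonzero element of $E$ vanishes on $\Omega$, so the evaluations at points of $\Omega$ span the dual of $E$. Hence $f_n\to0$ at every point of $\mathbb R^L$.

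On the other hand, $f_n(x_i)\to\sigma'(b_0)A(x_i)$. So $A$ vanishes at every $x_i$, and is a multiple of $u$. This is impossible for a unit vector of $\mathcal A_0$. ∎

For a vector $\nu=(\nu_0,\dots,\nu_{L-1})$ of positive integers, define the unattributed graph $T(\nu)$ as follows. Take a rooted tree of height $L$ in which every node at depth $i<L$ has $\nu_i$ children, and join all the nodes at depth $L$ into a clique. The partition by depth is equitable, so $T(\nu)$ has at most $L+1$ colors. The root has degree $\nu_0$, and every other node has degree at least $\min_{i\ge1}\nu_i$.

For a network of width $k$, a node $v$ and a number $\varepsilon>0$, put
$$\mu(v)=\sum_{t=2}^L\varepsilon^t\,\mathbf 1^{\top}\mathbf h_v^{(t)},$$
where $\mathbf 1$ is the all-ones vector.

**Lemma 14.** There are an integer $\Delta\ge1$, a number $\varepsilon>0$, graphs $T_1,\dots,T_D$ of the form $T(\nu)$ with roots $v_1,\dots,v_D$, and a nonempty open set $U\subset\mathbb R^D$ such that:

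1. $v_i$ is the only node of $T_i$ with degree at most $\Delta$;
2. for every $\mathbf y\in U$, some network of width $k$ has $\mu(v_i)=y_i$ for all $i$.

*Proof.* For $t\ge1$ and $i+t\le L$, let $\mathbf g_i^{(t)}(\nu)\in\mathbb R^k$ be the feature in layer $t$ of a node at depth $i$ of $T(\nu)$. We choose the first layer so that
$$g^{(1)}_{i,j}=\sigma\big(j\,(\nu_i+\mathbb 1[i>0])+b_0\big),\qquad 1\le j\le k .$$
For $t\ge2$ we have $\mathbf g_i^{(t)}=\sigma(\mathbf z_i^{(t)})$, where
$$\mathbf z_i^{(t)}=\mathbf W^{(t)}_{\rm comb}\mathbf g_i^{(t-1)}+\mathbf W^{(t)}_{\rm agg}\big(\mathbf g_{i-1}^{(t-1)}+\nu_i\,\mathbf g_{i+1}^{(t-1)}\big)+\mathbf b^{(t)},\qquad \mathbf g_{-1}^{(t-1)}=0 .$$
These formulas define Pfaffian functions of $\nu\in\mathbb R^L$, and $\mathbf g_i^{(t)}$ depends only on $\nu_0,\dots,\nu_{i+t-1}$. Write $\dot{\mathbf g}_i^{(t)}$ for its derivative with respect to $\nu_{i+t-1}$. For $t\ge2$, this variable enters $\mathbf z_i^{(t)}$ only through $\mathbf g_{i+1}^{(t-1)}$, so
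$$\dot{\mathbf g}_i^{(t)}=\nu_i\,\mathrm{diag}\big(\sigma'(\mathbf z_i^{(t)})\big)\,\mathbf W^{(t)}_{\rm agg}\,\dot{\mathbf g}_{i+1}^{(t-1)} .\tag{4}$$

For $2\le t\le L$, let $\mathcal A_t$ be spanned by the constant 1 and the components of $\mathbf g_0^{(t-1)}$ and $\nu_0\mathbf g_1^{(t-1)}$. It is the set of possible pre-activations at the root for a neuron of layer $t$. Put $E_1=0$ and
$$E_t=E_{t-1}+\sum_{j=1}^k\sigma'\big(z^{(t)}_{0,j}\big)\,\mathcal A_t .$$

*Step 1: choosing the weights.* We choose the layers in turn so that

- (a$_t$) for each $0\le i\le L-t$, the $k$ components of $\dot{\mathbf g}_i^{(t)}$ are linearly independent functions;
- (b$_t$) $\dim E_t\ge2k^2(t-1)$.

The functions $x\mapsto j\sigma'(jx+b_0)$ have Wronskian $\det\big(j^m\sigma^{(m)}(b_0)\big)_{1\le j,m\le k}\ne0$ at $x=0$. This gives (a$_1$), and (b$_1$) is trivial.

Let $t\ge2$, with the earlier layers fixed. Functions are linearly independent exactly when the determinant of their values at suitable points is nonzero. For the functions in (a$_t$) and (b$_t$), such determinants are analytic in the weights of layer $t$. So each property holds on a dense open set of weights as soon as it holds for one choice, and it suffices to achieve the two separately.

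For (a$_t$), take $\mathbf W^{(t)}_{\rm comb}=0$, $\mathbf W^{(t)}_{\rm agg}=\eta\mathbf I$ and $\mathbf b^{(t)}=b_0\mathbf 1$. By Eq. (4), $\eta^{-1}\dot{\mathbf g}_i^{(t)}$ tends pointwise to $\sigma'(b_0)\nu_i\dot{\mathbf g}_{i+1}^{(t-1)}$ as $\eta\to0$. The components of the limit are independent by (a$_{t-1}$), so (a$_t$) holds for small $\eta\ne0$.

For (b$_t$), we first check that $\dim\mathcal A_t=2k+1$. Suppose that
$$a_0+\mathbf a_1^\top\mathbf g_0^{(t-1)}+\nu_0\,\mathbf a_2^\top\mathbf g_1^{(t-1)}=0 .$$
Differentiating in $\nu_{t-1}$ gives $\nu_0\mathbf a_2^\top\dot{\mathbf g}_1^{(t-1)}=0$, so $\mathbf a_2=0$ by (a$_{t-1}$). Differentiating in $\nu_{t-2}$ then gives $\mathbf a_1=0$, and so $a_0=0$. Now apply Lemma 13 with $r=2k$ to the $k$ neurons in turn. Each application adds at least $2k$ dimensions, which gives (b$_t$).

*Step 2: choosing the graphs.* For a parameter $\theta$ of a layer $t\ge2$, let $\phi_\theta=\partial(\mathbf 1^\top\mathbf g_0^{(t)})/\partial\theta$, evaluated at the chosen weights. If $\theta$ belongs to neuron $j$, then $\phi_\theta$ is $\sigma'(z_{0,j}^{(t)})$ times the corresponding generator of $\mathcal A_t$. These functions span $E_L$. By (b$_L$), we can select parameters $\theta_1,\dots,\theta_D$ for which they are independent. Hence
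$$\Psi(\nu^1,\dots,\nu^D)=\det\big(\phi_{\theta_j}(\nu^i)\big)_{i,j\le D}$$
is nonzero at some point of $(\mathbb R^L)^D$.

At a point where $\Psi\ne0$, fix all the coordinates but one. The result is a nonzero Pfaffian function of one variable. By Theorem 5, that coordinate can be replaced by any sufficiently large integer while keeping $\Psi\ne0$. Do this first for $\nu_0^1,\dots,\nu_0^D$, and let $\Delta$ be the largest of the resulting positive integers. Then do it for the remaining coordinates, using integers larger than $\Delta$. The graphs $T_i=T(\nu^i)$ satisfy claim 1.

*Step 3: choosing $\varepsilon$.* If $\theta_j$ belongs to layer $t$, it does not affect the earlier layers. Therefore
$$\varepsilon^{-t}\,\frac{\partial\mu(v_i)}{\partial\theta_j}=\phi_{\theta_j}(\nu^i)+O(\varepsilon).$$
For small $\varepsilon>0$, the map from the weights to $(\mu(v_i))_{i\le D}$ thus has a Jacobian of rank $D$ at the chosen weights. Its image contains a nonempty open set. ∎

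The readout sums over all nodes and sees only the last layer. We next show that two more neurons per layer suffice to read $\mu$ at a single node.

On a finite set $\mathcal S$ of graphs, call a function a *limit score of width $r$* if it lies in the closure, in $\mathbb R^{\mathcal S}$, of the scores of networks with width $r$ and $L$ layers. Running networks side by side shows that a sum of limit scores is a limit score, with the widths added. If a limit score has no zeros, then an actual network of the same width has the same signs on $\mathcal S$.

**Lemma 15.** Let $\mathcal S$ be a finite set of unattributed graphs, each having exactly one node $v_G$ of degree at most $\Delta$. For every network of width $k$ and all $\gamma,\beta\in\mathbb R$, the function
$$G\mapsto\mu(v_G)+\gamma|G|+\beta$$
is a limit score of width $k+2$.

*Proof. Carrying the partial sums.* As $\eta\to0$, the function
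$$\iota_\eta(x)=\frac{\sigma(b_0+\eta x)-\sigma(b_0)}{\eta\,\sigma'(b_0)}$$
tends to $x$, uniformly on bounded sets. Put $y_v^{(2)}=0$ and
$$y_v^{(t)}=\iota_\eta\big(y_v^{(t-1)}+\varepsilon^{t-1}\mathbf 1^\top\mathbf h_v^{(t-1)}\big),\qquad 3\le t\le L .$$
Each $y_v^{(t)}$ is an affine function of the output of one extra neuron in layer $t$. Moreover, $y_v^{(L)}+\varepsilon^L\mathbf 1^\top\mathbf h_v^{(L)}\to\mu(v)$.

Limit scores form a closed set. So it suffices to take any network of width $k+1$, with features $\tilde{\mathbf h}$, and any $\mathbf w$ and $b$, and to show that
$$G\mapsto\mathbf w\tilde{\mathbf h}^{(L)}_{v_G}+\gamma|G|+b\tag{5}$$
is a limit score of width $k+2$.

*Switching off the other nodes.* Let $\varphi=\pm(\sigma-\sigma_-)$, with the sign chosen so that its limit at $+\infty$ is positive, possibly infinite. Fix $\rho>0$ smaller than that limit, and let $0<\delta<\rho/4$. One more neuron in each of the layers $1,\dots,L-1$ computes, up to an affine map,
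$$\chi_v^{(1)}=\varphi\big(\lambda(\deg v-\Delta-\tfrac12)\big),\qquad \chi_v^{(t)}=\varphi\big(\lambda(\chi_v^{(t-1)}-\tfrac\rho2)\big).$$
For large $\lambda$, induction on $t$ gives $|\chi_v^{(t)}|<\delta$ at $v=v_G$ and $\chi_v^{(t)}>\rho$ at every other node.

Subtract $\delta^{-1/2}\chi_v^{(L-1)}$ from the $k+1$ pre-activations in layer $L$, and let $\delta\to0$. At $v_G$, the features tend to their original values. At every other node, they tend to $\sigma_-$. Their contribution to the score therefore tends to $\mathbf w\tilde{\mathbf h}_{v_G}^{(L)}+\kappa(|G|-1)$, where $\kappa=\sigma_-\mathbf w\mathbf 1$.

One neuron of layer $L$ is still free. Give it a nonzero constant output, and choose its readout weight so that it contributes $(\gamma-\kappa)|G|$. With readout bias $b+\kappa$, the score tends to the function in Eq. (5). ∎

*Proof of Theorem 3.* Take $\Delta,\varepsilon,T_1,\dots,T_D$ and $U$ from Lemma 14.

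*Removing the offset.* Choose $\mathbf y^*$ and $\omega>0$ such that $\mathbf y^*+[0,\omega]^D\subset U$. Put
$$\gamma=\frac{\omega}{\Delta+2},\qquad \beta=\max_i\,(y_i^*+\gamma|T_i|).$$
Let $T_i'$ be the disjoint union of $T_i$ and $\lfloor(\beta-y_i^*-\gamma|T_i|)/\omega\rfloor$ copies of the complete graph $K_{\Delta+2}$. Each copy adds $\omega$ to $\gamma|T_i'|$. Hence $\beta-\gamma|T_i'|-y_i^*\in[0,\omega)$, and
$$\big(\beta-\gamma|T_i'|\big)_{i\le D}\in U.\tag{6}$$
Put $n_0=\Delta+1+\max_i|T_i'|$. This number is at least $L+3$ and depends only on $\sigma,d,L$.

*The inputs.* Let $G_1,\dots,G_M$ be the given graphs. Obtain $G_j'$ from $G_j$ by adding $\Delta+1$ nodes, each adjacent to all other nodes. Then $G_j'$ has $n'=n+\Delta+1$ nodes, at most $c+1$ colors, and minimum degree greater than $\Delta$.

The graphs $G_j'$ are still pairwise distinguished in $L$ rounds. To see this, note that the nodes of degree $n'-1$ in $G_j'$ all have the same color, which can be recognized from round 1 on. At round 0 there is only one color. By induction on $t$, the round-$t$ color of an old node in $G_j'$ determines its round-$t$ color in $G_j$: delete $\Delta+1$ copies of that common color from the multiset of its neighbors' colors, and apply the induction hypothesis. The same deletion recovers the multiset of round-$L$ colors of $G_j$ from that of $G_j'$.

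Let $\psi$ be the code of Lemma 11 for the graphs $G_j'$, numbered so that $\psi(G_1')<\dots<\psi(G_M')$. Note that $\psi$ is defined on all graphs and is additive on disjoint unions.

Let $X_{ij}$ be the disjoint union of $T_i'$ and $G_j'$. It has at most $n+n_0$ nodes and at most $(L+2)+(c+1)$ colors, so it belongs to $\mathcal G_{N,C}$. Its only node of degree at most $\Delta$ is $v_i$, whose features are the same as in $T_i$.

*The thresholds.* Given $(j_1,\dots,j_D)\in\{0,\dots,M\}^D$, choose $\tau_i$ so that $\psi(G_j')-\tau_i$ is positive for $j>j_i$ and negative otherwise. By Eq. (6), for small $\zeta>0$ the vector with entries
$$y_i=\beta-\gamma|T_i'|-\zeta\big(\psi(T_i')+\tau_i\big)$$
lies in $U$. By Lemmas 14 and 15, the function $X_{ij}\mapsto y_i+\gamma|X_{ij}|-\beta-\gamma n'$ is a limit score of width $k+2$. Adding $\zeta\psi$ gives a limit score of width $k+3=d$, whose value on $X_{ij}$ is
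$$y_i+\gamma|T_i'|-\beta+\zeta\big(\psi(T_i')+\psi(G_j')\big)=\zeta\big(\psi(G_j')-\tau_i\big).$$
This value is never zero, and it is positive exactly when $j>j_i$. So some classifier in $\mathcal H_{N,C}$ has these labels, and Lemma 10 with $r=D$ completes the proof. ∎

### A.4 Proof of Theorem 4

For part 1, we have $\Lambda/C=o(\Lambda)$ and $C^2=o(\Lambda)$, so Lemma 9 gives the upper bound. For the lower bound, apply Lemma 12 with
$$c=C-L-3,\qquad s=2\Big\lfloor\frac{N-n_0}{2C}\Big\rfloor .$$
Then $cs+n_0\le N$, $c\sim C$ and $s\sim N/C\to\infty$. The number $M$ of graphs obtained satisfies
$$\log M\ge\binom c2\log s-c\log(cs)=(1-o(1))\,\Lambda .$$
Theorem 3 gives the claim.

For part 2, put $n=c=N-n_0$. If the nodes of a graph have pairwise distinct round-2 colors, then its multiset of round-3 colors lists every node together with its neighbors. That multiset therefore determines the graph up to isomorphism. By Theorem 8, there are
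$$M\ge(1-o(1))\,2^{\binom n2}/n!$$
unattributed graphs on $n$ nodes that are pairwise distinguished in three rounds. Thus $\log M\ge(1-o(1))N^2/2$, and Theorem 3 gives the lower bound. For semialgebraic $\sigma$, the upper bound follows from the second claim of Lemma 9. ∎
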